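# When Latent Factors Are as Good as Observed: Le Cam Equivalence for Gaussian Graphical Models with Latent Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $T$ observations of $p$ Gaussian variables driven by a few latent factors and by a noise with an unknown sparse precision matrix. We determine when the factors can be treated as observed in every statistical problem at once, that is, when the latent and observed-factor experiments are asymptotically equivalent in Le Cam's sense. For graphs of bounded degree and $(\log p)^2=o(T)$, equivalence holds if and only if the factor strength is of larger order than $\sqrt p+p/\sqrt T$ and the weak edges of the graph have total squared weight $o(p/T)$. The second condition cannot be dropped even for pervasive factors with known loadings. Sufficiency is proved by imputing the factors and then moving the residuals along a flow that preserves every Gaussian graphical model on an estimated graph. In particular, the data can be converted into $T-K$ factor-free observations, where $K$ is the number of factors, with vanishing error in total variation.

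**Key words:** Asymptotic equivalence, factor model, latent Gaussian graphical model, precision matrix, weak factors.

## 1 Introduction

Large panels of asset returns, gene expressions or word counts often show two kinds of dependence. A few unobserved variables affect all the series, and a sparse network connects what remains. The usual practice is to estimate the factors and then proceed as though they had been observed. It is therefore important to know when observing them would in fact add nothing.

Tang, Fan and Kong [19] address this question for precision matrices. Their IPOD method removes principal components, as in [10], and applies the CLIME estimator [5] to the residuals. For a fixed number of pervasive factors, they estimate the idiosyncratic precision matrix with entrywise error of order $\sqrt{(\log p)/T}+p^{-1/2}$. They conclude that the effect of the latent variables on the error disappears as $p$ grows.

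Several other results point the same way. The convex method of [6] is analyzed for $T\gtrsim p$, while [17] and [16] obtain the factor-free rate and entrywise asymptotic normality when the covariance has bounded spectrum and the latent effect is small. In suitable regimes, [18] attains the factor-free rate for the idiosyncratic covariance up to scale. In econometrics, estimated pervasive factors may be treated as known for one loading or one regression when $\sqrt T/p\to0$ [2, 3]. Normal limits for individual factors and loadings hold at strength $p^\alpha$ with $\alpha>1/2$ under further conditions [4], and even at polylogarithmic strength when $p\asymp T$ [11]. Each of these results concerns one loss function or a few coordinates.

In this paper we compare the two experiments themselves, using Le Cam's distance [13]. This covers all estimation, testing and selection problems with bounded loss, including their exact constants. Let $\lambda$ be the strength of the weakest factor, and let $N/T$ bound the sum of squared weights of the edges weaker than $(\log p)/\sqrt T$. For graphs of bounded degree, we prove that the experiments are asymptotically equivalent if and only if

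$$\frac{\lambda}{\sqrt p+p/\sqrt T}\to\infty\qquad\text{and}\qquad \frac Np\to0. \tag{1.1}$$

We know of no earlier equivalence theorem between latent and observed factors in high dimensions.

The result has two consequences. First, under (1.1), every procedure for observed factors has a latent counterpart with the same asymptotic risk. The dimension may grow faster than any power of $T$, and $T$ may be arbitrarily larger than $p$. Second, outside (1.1), no method can make the latent variables costless. The barrier at strength $\sqrt p$, which [11] removes for individual coordinates, is real for the experiment as a whole. Moreover, order $p$ weak edges make the cost persist however large the dimension is.

Our construction draws on several earlier ideas. The two-stage sample splitting follows Nussbaum [15]. Perturbing the given data in order to simulate richer data is the idea of sample amplification [1]. Our flow is a Hamiltonian analogue, in the sense of [9], of the residual rotations that [14] uses to sample from a graphical model given its sufficient statistics. The new point is that such a flow repairs an incorrect imputation of the factors without knowledge of the parameters.

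We treat independent Gaussian observations, a fixed number of factors and exactly sparse graphs. We make no claim about computing time. Section 2 gives the model, the construction and the theorems, and Section 3 gives two examples. The regularity conditions are in Appendix A and the proofs are in Appendix B.

## 2 The equivalence and main results

### 2.1 Model setting and method

We observe independent vectors

$$y_t=Bf_t+\varepsilon_t,\qquad f_t\sim N(0,I_K),\qquad \varepsilon_t\sim N(0,\Sigma),\qquad t=1,\dots,T,$$

where $f_t$ and $\varepsilon_t$ are independent. In matrix form, $Y=FB'+E$. The graph is the support of $S=\Sigma^{-1}$, which is denoted by $\Omega_\varepsilon$ in [19]. The precision matrix of $y_t$ is $\Omega=(BB'+\Sigma)^{-1}$.

We write $\|A\|$, $\|A\|_F$, $\|A\|_1$ and $|A|_\infty$ for the spectral, Frobenius, maximum column sum and maximum entry norms. The $j$th column of $A$ is $A_j$, and $P_A$ is the orthogonal projection onto its column space.

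Let $s\ge2$, $1\le\lambda\le p$ and $N\ge1$. The parameter space $\Theta$ consists of all $\theta=(B,S)$ that satisfy Conditions 1 and 2 in Appendix A, have at most $s$ nonzero entries in each row of $S$, and obey

$$\lambda_{\min}(B'B)\ge\lambda,\qquad T\sum_{i<j}S_{ij}^2\,1\Big\{|S_{ij}|\le\frac{\log p}{\sqrt T}\Big\}\le N. \tag{2.1}$$

The graph is unknown, and the factors may have strengths of different orders.

In the *latent experiment* we observe $Y$. In the *oracle experiment* we observe $(Y,P_F)$, which is the same as observing $Y$ and the factors up to an invertible linear map. Some such ambiguity is needed, since $Y$ cannot distinguish $B$ from $-B$. The oracle data contain $Y$, so the Le Cam distance between the experiments is

$$\mathcal D=\inf_{\mathsf K}\sup_{\theta\in\Theta}\mathrm{TV}\big(\mathsf K(Y),\,(Y,P_F)\big).$$

Here $\mathsf K$ ranges over Markov kernels, and TV is the total variation distance between laws under $\theta$. For a loss with values in $[0,1]$, the risk function of any oracle procedure can be matched by a latent procedure, uniformly on $\Theta$, to any accuracy greater than $\mathcal D$.

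Our kernel acts on a batch of observations, given a pilot value $\theta_0=(B_0,S_0)\in\Theta$ computed from another batch. Put

$$\Lambda=B_0'S_0B_0,\qquad D=(I+\Lambda)^{-1},\qquad V=B_0\Lambda^{-1/2},$$

and let $v_j'$ be the $j$th row of $V$.

In the first step we impute the factors by

$$\tilde f_t=DB_0'S_0y_t+D^{1/2}\zeta_t, \tag{2.2}$$

with independent $\zeta_t\sim N(0,I_K)$. Choose an orthogonal matrix $[O_1,O_2]$, as a function of $\tilde F$, such that $O_1$ spans the columns of $\tilde F$. The residual matrix is $X=O_2'Y$.

In the second step we modify $X$. Suppose that it has $n$ rows. Let $G_j=\{i:(S_0)_{ij}\ne0\}$, which contains $j$, and let $W_j=X_{G_j}'X_{G_j}$. Fix a smooth function $\chi:\mathbb R\to[0,1]$ that equals one on $[1/(4M),4M]$ and vanishes outside $[1/(8M),8M]$, with $M$ as in Appendix A. Define

$$\chi_j=\det\chi(W_j/n),\qquad \Pi_j=I_n-X_{G_j}W_j^{-1}X_{G_j}',\qquad h_j=\chi_j(n-|G_j|)X_{G_j}W_j^{-1}e_j.$$

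Products containing $\chi_j$ are zero when $\chi_j=0$. Draw an independent $n\times K$ standard Gaussian matrix $Z$, and solve

$$\dot X_j=\chi_j\Pi_jZv_j\quad(j=1,\dots,p),\qquad \dot Z=-\sum_{j=1}^p h_jv_j' \tag{2.3}$$

up to time $\pi/2$. Let $X^*$ be the final value of $X$. The output is $\tilde F$ together with $Y^*=O_1O_1'Y+O_2X^*$.

### 2.2 Main results

Throughout, $c$ and $C$ are positive constants depending only on $K$ and $M$, unless stated otherwise. The exponents $a$ and $b$ are universal constants, which we do not optimize. Let $\Delta$ be the part of $S$ missed by the pilot graph:

$$\Delta_{ij}=S_{ij}1\{(S_0)_{ij}=0\}.$$

Imputation leaves an error of some order $\delta$ in the covariance of the residuals. The resulting total variation bound $\sqrt n\,\delta$ does not vanish at the accuracy that a pilot can achieve. The first result shows that the flow reduces this term to $\sqrt n\,\delta^2$.

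**Lemma 2.1.** *Let $\theta,\theta_0\in\Theta$, $n>s$ and $\|S_0-S\|\le\delta\le c$. Suppose that $\tilde\Sigma-\Sigma$ has rank at most $2K$, and that*

$$\|\tilde\Sigma-\Sigma-VA'-AV'\|\le\delta^2$$

*for some $A$ with $\|A\|\le\delta$. If $X$ has $n$ independent $N(0,\tilde\Sigma)$ rows, then*

$$\mathrm{TV}\big(X^*,N(0,\Sigma)^{\otimes n}\big)\le C\sqrt n\,\delta^2+Cs^a\Big\{\delta+\sqrt{n/p}\,\big(\delta+\|\Delta\|_F\big)\Big\}.$$

Let $H=\Lambda^{-1}B_0'S_0B$. We call the pilot *$\delta$-accurate* if

$$\|S_0-S\|\le\delta,\qquad \|HH'-I\|\le\delta,\qquad \|BH^{-1}-B_0\|\le\delta\sqrt\lambda. \tag{2.4}$$

**Proposition 2.1.** *Apply the two steps to $n>s+K$ observations, with a fixed $\delta$-accurate pilot and $\delta\le c$. Then*

$$\mathrm{TV}\big((\tilde F,Y^*),(FH',Y)\big)\le C\Big(\sqrt n\,\delta^2+\delta\sqrt{n/\lambda}\Big)+Cs^a\Big\{\delta+\sqrt{n/p}\,\big(\delta+\|\Delta\|_F\big)\Big\}.$$

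We next remove the need for a given pilot. Define the critical strength

$$\lambda_*=\frac{p}{\sqrt{p\wedge T}}\asymp\sqrt p+\frac p{\sqrt T}.$$

**Theorem 2.1.** *We have $\mathcal D\le C\{\rho^{1/6}+(\log p)^{-1/2}\}$, where*

$$\rho=\Big(\frac{\lambda_*}{\lambda}\Big)^2+s^b\Big(\frac Np+\frac{\log p}{\sqrt{p\wedge T}}\Big).$$

Thus the degree may grow as a small power of $p\wedge T$. The next theorem shows that neither $\lambda_*/\lambda$ nor $N/p$ can be omitted.

**Theorem 2.2.** *Suppose that $p\to\infty$ and $(\log p)^2=o(T)$. Then $\liminf\mathcal D>0$ in each of the following cases:*

*(a) $\lambda=O(\lambda_*)$;*

*(b) $p=O(N)$.*

*In case (b), the conclusion holds even if $B$ is known and $B'B=pI_K$.*

Applying these two theorems along subsequences gives the main result.

**Theorem 2.3.** *Let $s$ be fixed, $p\to\infty$ and $(\log p)^2=o(T)$. Then*

$$\mathcal D\to0\quad\text{if and only if}\quad \lambda/\lambda_*\to\infty\ \text{ and }\ N/p\to0.$$

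The value of $K$ need not be known in the equivalence regime. With probability tending to one, $\|E\|^2/T\le C(1+p/T)=o(\lambda_*)$. By Weyl's inequality, exactly $K$ eigenvalues of $Y'Y/T$ then exceed $\lambda_*$.

When $p/T\to\infty$, our proof of Theorem 2.2(a) uses $N\ge1$, which allows one weak edge at an unknown location. We do not determine the threshold for a known graph in that regime.

## 3 Examples

Suppose that $\mathcal D\to0$. Project the output of the kernel off its factor space, and use orthonormal coordinates. The resulting matrix $E^*$ satisfies

$$\sup_{\theta\in\Theta}\mathrm{TV}\big(E^*,N(0,S^{-1})^{\otimes(T-K)}\big)\to0. \tag{3.1}$$

### 3.1 Inference on the graph

By (3.1), methods for graphical models without latent variables can be applied to $E^*$ with no new analysis. CLIME keeps its entrywise rate $\sqrt{(\log p)/T}$, with no term $p^{-1/2}$. The intervals of [16] keep their coverage and length. The goodness-of-fit tests of [14] keep their level and power up to $o(1)$, for every choice of test statistic.

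The requirement $N=o(p)$ is met whenever only $o(p/\log^2p)$ edges are weaker than $(\log p)/\sqrt T$. It therefore allows many edges that cannot be detected individually.

### 3.2 Variance along a loading direction

For any fixed $u\ne0$, the ratio $\|E^*u\|^2/(u'\Sigma u)$ is within $o(1)$ of $\chi^2_{T-K}$ in total variation. This includes $u$ in the column space of $B$, where the noise is masked by the factors. Such variances govern the sampling error of estimated factors [2].

The proof of Theorem 2.2(b) shows that this statistic cannot be simulated when $N\asymp p$. The threshold is the square root of the number of possible edges, as in the estimation of a linear functional of a sparse vector [8].

## Appendices

## A Technical conditions

The integer $K\ge1$ and the number $M\ge3K$ are fixed.

**Condition 1.** The matrix $S$ is symmetric, $\|S\|_1\le M$ and $S\succeq M^{-1}I$.

**Condition 2.** For every $j$, $(BB')_{jj}\le M$ and $(P_B)_{jj}\le M/p$.

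The second part of Condition 2 is the usual incoherence assumption. For pervasive factors it follows from the first part, after enlarging $M$.

## B Proofs

A matrix is written $O(x)$ if its spectral norm is at most $Cx$. We use one standard consequence of Pinsker's inequality. Consider two Gaussian matrices with $n$ independent rows, mean matrices $M_1,M_2$ and row covariances $C_1,C_2$, where $C_1\succeq cI$. Then

$$\mathrm{TV}\le C\big(\|M_1-M_2\|_F+\sqrt n\,\|C_1-C_2\|_F\big). \tag{B.1}$$

### B.1 Lemma B.1 and its proof

**Lemma B.1.** *Let $\eta=\sqrt{(\log p)/m}$ and $\delta_m=s\eta+\sqrt{p/(m\lambda)}$. Suppose that $\delta_m\le c$ and $s\le cp$. From $m$ latent observations one can construct $\theta_0\in\Theta$ which, with probability at least $1-C/p$, is $C\delta_m$-accurate and satisfies $|S_0-S|_\infty\le C\eta$.*

*Proof.* Let $\hat\Sigma$ be the sample covariance, and put $A_\theta=BB'+\lambda I$. Call $\theta$ acceptable if

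$$|\hat\Sigma-BB'-\Sigma|_\infty<C_1\eta,\qquad \|A_\theta^{-1/2}(\hat\Sigma-BB'-\Sigma)A_\theta^{-1/2}\|<C_1\delta_m.$$

For large $C_1$, the true value is acceptable with probability at least $1-C/p$. The first bound follows from Bernstein's inequality. For the second, we use the following result of [12]. With probability at least $1-e^{-x}$, $x\ge1$, the sample covariance of $m$ vectors from $N(0,\Gamma)$ has spectral error at most

$$C\big(\sqrt{\|\Gamma\|r}+r\big),\qquad r=(\operatorname{tr}\Gamma+x\|\Gamma\|)/m.$$

The covariance of $A_\theta^{-1/2}y_t$ has norm at most $M$ and trace at most $K+Mp/\lambda$, so we may take $x=\log p$.

Let $\theta_0$ be the first acceptable element of a fixed countable dense subset of $\Theta$, or the first element of that subset if none is acceptable. Acceptability is an open condition. We may therefore assume that both $\theta$ and $\theta_0$ are acceptable.

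We first use rank-sparsity incoherence, as in [7]. Put $R=S-S_0$. Multiplying the difference of the two covariances by $S$ on the left and $S_0$ on the right gives

$$|R+S(B_0B_0'-BB')S_0|_\infty\le C\eta.$$

Let $P_1=P_{SB}$ and $P_2=P_{S_0B_0}$. Conditions 1 and 2 give $|P_i|_\infty\le C/p$, and hence $\|I-P_i\|_1\le C$. Multiplication by $I-P_1$ and $I-P_2$ removes the low-rank term, so

$$|(I-P_1)R(I-P_2)|_\infty\le C\eta.$$

Each row and column of $R$ has at most $2s$ nonzero entries. The last matrix therefore differs from $R$ by at most $C(s/p)|R|_\infty$ entrywise. It follows that $|R|_\infty\le C\eta$ and $\|R\|\le C\delta_m$.

The second acceptance inequality now gives

$$\pm(B_0B_0'-BB')\preceq C\delta_m(A_\theta+A_{\theta_0}).$$

Thus $A_{\theta_0}\preceq3A_\theta$, and

$$\|A_\theta^{-1/2}(B_0B_0'-BB')A_\theta^{-1/2}\|\le C\delta_m. \tag{B.2}$$

Write $B_0=BO+B_\perp$, where $B'B_\perp=0$. We have

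$$\|(B'B)^{-1}B'A_\theta^{1/2}\|\le\sqrt2,\qquad \|(I-P_B)A_\theta^{1/2}\|\le\sqrt\lambda.$$

Hence (B.2) yields $\|OO'-I\|\le C\delta_m$ and $\|B_\perp\|\le C\delta_m\sqrt\lambda$.

Since $\|\Lambda^{-1}B_0'S_0\|\le C/\sqrt\lambda$, the matrix $HO=I-\Lambda^{-1}B_0'S_0B_\perp$ is within $C\delta_m$ of $I$. So is $HH'$. Finally,

$$BH^{-1}-B_0=-(I-VV'S_0)B_\perp O^{-1}H^{-1},$$

which has norm at most $C\delta_m\sqrt\lambda$. □

### B.2 Proof of Lemma 2.1

In this proof, $\lesssim$ means inequality up to $C$ times a fixed power of $s$. Since $VV'\preceq MP_{B_0}$, we have $\|v_j\|\le Cp^{-1/2}$.

*Step 1: an ideal flow.* Write $\mathbb X=(X,Z)$. Let $\mathcal V$ be the vector field in (2.3), and let $\mathcal V_0$ be the linear field

$$\dot X=ZV',\qquad \dot Z=-XSV.$$

The field $\mathcal V_0$ preserves the density $\mu_*$ of independent centered Gaussian rows with covariance $C_*=\operatorname{diag}(\Sigma,I_K)$.

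Let $\mu_t$ be the density obtained by running $\mathcal V_0$ from our initial law. Its rows are independent centered Gaussian vectors with some covariance $C_t$. For $t\le\pi/2$, both $C_t-C_*$ and $A_t=C_t^{-1}-C_*^{-1}$ have rank at most $2K$ and norm at most $C\delta$. In particular, the spectrum of $C_t$ lies in $[1/(2M),2M]$.

Let $J$ be the upper left $p\times p$ block of the linear flow on $\mathbb R^{p+K}$ at time $\pi/2$. Since $V'SV=I+O(\delta)$,

$$JV=V\cos\big\{\tfrac\pi2(V'SV)^{1/2}\big\}=O(\delta).$$

Under $\mu_{\pi/2}$, the rows of $X$ therefore have covariance

$$\Sigma+J(\tilde\Sigma-\Sigma)J'=\Sigma+O(\delta^2).$$

The perturbation has rank at most $2K$. By (B.1), this law is within $C\sqrt n\,\delta^2$ of the target.

*Step 2: comparison of the flows.* The field $\mathcal V$ is smooth and preserves each $\|X_j\|$. Hence $\dot Z$ is bounded along each trajectory, and the flow $\varphi_t$ exists for all time. Differentiating $(\mu_t\circ\varphi_t)\det\nabla\varphi_t$ in $t$ and integrating gives

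$$\mathrm{TV}\big(\varphi_{\pi/2}(\mathbb X),\mu_{\pi/2}\big)\le\frac12\int_0^{\pi/2}\mathbb E_{\mu_t}|r_t|\,dt,\qquad r_t=\frac{\operatorname{div}\{\mu_t(\mathcal V-\mathcal V_0)\}}{\mu_t}. \tag{B.3}$$

Both fields and their derivatives grow at most polynomially, so $\mathbb E_{\mu_t}r_t=0$. It suffices to bound the variance of $r_t$.

Put $w_j=X_{G_j}W_j^{-1}e_j$. Direct differentiation gives

$$\partial\Pi_j/\partial X_{lj}=-\Pi_je_lw_j'-w_je_l'\Pi_j.$$

The projection $\Pi_j$ annihilates both $w_j$ and $\nabla_{X_j}\chi_j$, and its trace is $n-|G_j|$. Consequently,

$$\operatorname{div}\mathcal V=-\sum_jh_j'Zv_j.$$

This cancels the contribution of $\dot Z$ to $\langle\mathcal V,\nabla\log\mu_*\rangle$. Also $\Pi_jXS_j=\Pi_jX\Delta_j$. We obtain the identity

$$\frac{\operatorname{div}(\mu_*\mathcal V)}{\mu_*}=-\sum_j\chi_j(X\Delta_j)'\Pi_jZv_j. \tag{B.4}$$

In particular, (2.3) preserves $\mu_*$ exactly for every $S$ supported on the pilot graph.

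Now $r_t$ equals (B.4) minus $\langle\mathcal V-\mathcal V_0,\mathbb XA_t\rangle$. Expand $A_t$ in its eigenvectors. For a unit vector $u=(u_1,\dots,u_p,u_z')'$, with $u_z\in\mathbb R^K$, put $g=\mathbb Xu$. For $k\le K$, define

$$\begin{aligned}
R_1&=\sum_jv_{jk}\,Z_k'\chi_j\Pi_jX\Delta_j,\\
R_2&=\sum_j(v_j'u_z)\,g'(h_j-XS_j),\\
R_3&=\sum_ju_jv_{jk}\,g'(I-\chi_j\Pi_j)Z_k.
\end{aligned}$$

Then $-r_t$ is a sum of $K$ terms of the form $R_1$ and a bounded number of terms of the forms $R_2$ and $R_3$. The latter terms have coefficients at most $C\delta$ in absolute value.

*Step 3: a variance inequality.* All expectations are now under $\mu_t$. Let

$$G_j^+=G_j\cup\{i:S_{ij}\ne0\},\qquad X_{(j)}=X_{G_j^+},\qquad \Gamma_j=X_{(j)}'X_{(j)}/n.$$

Each $G_j^+$ has at most $2s$ elements, and each index belongs to at most $2s$ of these sets. Put $c_j(u)=\|\mathbb EX_{(j)}'g\|/n$. Since $\|C_tu\|\le2M$,

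$$\sum_jc_j(u)^2\lesssim1. \tag{B.5}$$

Let $|\alpha_j|\le Cp^{-1/2}$ be constants, and let the vectors $d_j$ be smooth functions of $\Gamma_j$. We claim that

$$\operatorname{var}\Big(\sum_j\alpha_jg'X_{(j)}d_j\Big)\lesssim\frac1p\sum_j\Big[n\|d_j\|_{L^4}^2+\{n+n^2c_j(u)^2\}\|\nabla d_j\|_{L^4}^2\Big]. \tag{B.6}$$

Here derivatives are taken in $X$ and measured in Frobenius norm.

To prove this, put $\Psi=\sum_j\alpha_jX_{(j)}d_j$. The Gaussian Poincaré inequality and the bounded overlap of the sets $G_j^+$ give

$$\operatorname{var}(g'\Psi)\lesssim\mathbb E\|\Psi\|^2+\sum_j\alpha_j^2\,\mathbb E\big(\|g\|^2\|d_j\|^2+\|X_{(j)}'g\|^2\|\nabla d_j\|^2\big).$$

The vector $\Psi$ is odd in $X$, so it has mean zero. Applying the same inequality to its coordinates gives

$$\mathbb E\|\Psi\|^2\lesssim\sum_j\alpha_j^2\,\mathbb E\big(n\|d_j\|^2+\|X_{(j)}\|^2\|\nabla d_j\|^2\big).$$

The $L^4$ norms of $g$ and $X_{(j)}$ are $\lesssim\sqrt n$, and that of $X_{(j)}'g$ is $\lesssim\sqrt n+nc_j(u)$. The Cauchy–Schwarz inequality proves (B.6).

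*Step 4: the three terms.* Both $\Gamma_j-\mathbb E\Gamma_j$ and $\nabla\Gamma_j$ have $L^8$ norm $\lesssim n^{-1/2}$. As functions of $\Gamma_j$, both $\chi_j$ and $\chi_j(W_j/n)^{-1}$ have values and first derivatives $\lesssim1$.

For $R_1$, apply (B.6) with $g=Z_k$ and

$$d_j=\chi_j\big(\Delta_j-W_j^{-1}X_{G_j}'X\Delta_j\big),$$

where vectors indexed by $G_j$ are extended by zeros. We have $\|d_j\|_{L^4}\lesssim\|\Delta_j\|$ and $\|\nabla d_j\|_{L^4}\lesssim n^{-1/2}\|\Delta_j\|$. Therefore

$$\operatorname{var}R_1\lesssim(n/p)\|\Delta\|_F^2.$$

For $R_2$, take $d_j=\chi_j(n-|G_j|)W_j^{-1}e_j-S_j$. Then $\|\nabla d_j\|_{L^4}\lesssim n^{-1/2}$. Let $\Sigma_{(j)}$ be the submatrix of $\Sigma$ indexed by $G_j^+$. Restricting $\Sigma S_j=e_j$ to $G_j$ gives

$$e_j=(W_j/n)(S_j)_{G_j}+\big\{\Gamma_j\Delta_j-(\Gamma_j-\Sigma_{(j)})S_j\big\}_{G_j}.$$

Moreover, $\chi_j=1$ when $\Gamma_j=\Sigma_{(j)}$, so $1-\chi_j\lesssim\|\Gamma_j-\Sigma_{(j)}\|$. Hence

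$$\|d_j\|_{L^4}\lesssim n^{-1/2}+\|\Delta_j\|+\|\mathbb E\Gamma_j-\Sigma_{(j)}\|_F.$$

The squares of the last terms sum to at most $2s\|C_t-C_*\|_F^2\lesssim\delta^2$. By (B.5) and (B.6),

$$\operatorname{var}R_2\lesssim1+(n/p)\big(1+\|\Delta\|_F^2\big).$$

For $R_3$, write

$$g'(I-\chi_j\Pi_j)Z_k=(1-\chi_j)g'Z_k+n\Big(\frac{X_{G_j}'g}{n}\Big)'\big\{\chi_j(W_j/n)^{-1}\big\}\Big(\frac{X_{G_j}'Z_k}{n}\Big).$$

If $\chi_j\ne1$, then $\|\Gamma_j-\mathbb E\Gamma_j\|\ge1/(4M)$. Thus $1-\chi_j\le C\|\Gamma_j-\mathbb E\Gamma_j\|^2$, and the first term has $L^2$ norm $\lesssim1$.

In the second term, each of the three factors differs from its mean by $\lesssim n^{-1/2}$ in $L^6$. The outer means have norms at most $c_j(u)$ and $c_j(e_{p+k})$. The standard deviation of this term is therefore

$$\lesssim1+\sqrt n\,\{c_j(u)+c_j(e_{p+k})\}.$$

Sum these bounds with the weights $|u_jv_{jk}|\le C|u_j|p^{-1/2}$. By (B.5) and the Cauchy–Schwarz inequality,

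$$\operatorname{var}R_3\lesssim1+n/p.$$

Combining the three bounds gives

$$\mathbb E|r_t|\lesssim\delta+\sqrt{n/p}\,\big(\delta+\|\Delta\|_F\big).$$

Together with (B.3) and Step 1, this proves the lemma. □

### B.3 Proof of Proposition 2.1

Write $y=\bar B\bar f+\varepsilon$, where $\bar B=BH^{-1}$ and $\bar f=Hf$. Then $B_0'S_0\bar B=\Lambda$, and $\bar f$ has covariance $\Xi=HH'=I+O(\delta)$. Put

$$U_0=B_0D^{1/2},\qquad U=\bar BD^{1/2},\qquad R=\Sigma S_0U_0-U.$$

We have $\|D\|\le M/\lambda$ and $U_0=V(I-D)^{1/2}$. By (2.4), $U-U_0=O(\delta)$ and $R=O(\delta)$.

The pair $(\tilde f,y)$ is jointly Gaussian. Hence $y=\tilde B\tilde f+\tilde\varepsilon$ for some $\tilde B$, with $\tilde\varepsilon\sim N(0,\tilde\Sigma)$ independent of $\tilde f$. We compute the parameters of this regression.

By (2.2) and the Woodbury formula,

$$\tilde\Sigma^{-1}=\Omega+S_0U_0U_0'S_0,\qquad \Omega=S-SUG^{-1}U'S,$$

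where $G=D^{1/2}\Xi^{-1}D^{1/2}+U'SU$. Since $U_0'S_0U_0=I-D$, we have $G=I+O(\delta)$. It follows that

$$\Sigma(\tilde\Sigma^{-1}-S)\Sigma=U(I-G^{-1})U'+UR'+RU'+RR'.$$

This matrix is $O(\delta)$ and has rank at most $2K$. Replacing $U$ by $V(I-D)^{1/2}$ changes it by $O(\delta^2)$. Expanding the inverse gives

$$\tilde\Sigma-\Sigma=VA'+AV'+O(\delta^2),\qquad A=O(\delta), \tag{B.7}$$

and $\tilde\Sigma-\Sigma$ has rank at most $2K$.

Next,

$$\tilde f=(I-D)\bar f+D^{1/2}(U_0'S_0\varepsilon+\zeta).$$

Put $R_0=U_0'(S_0\Sigma S_0-S_0)U_0=O(\delta)$. The covariance of $\tilde f$ is

$$\tilde\Xi=I+(I-D)(\Xi-I)(I-D)+D^{1/2}R_0D^{1/2}=\Xi+O(\delta/\lambda).$$

Also $\operatorname{cov}(y,\tilde f)=\bar B\Xi(I-D)+(U+R)D^{1/2}$. Subtracting $\bar B\tilde\Xi$ gives

$$(\tilde B-\bar B)\tilde\Xi=UD^{1/2}(\Xi-I)(I-D)+(R-UR_0)D^{1/2}=O(\delta/\sqrt\lambda).$$

The matrix $X=O_2'Y$ has $n-K$ independent $N(0,\tilde\Sigma)$ rows, and is independent of $(\tilde F,O_1'Y)$. Given $\tilde F$, the matrix $O_1'Y$ has mean $O_1'\tilde F\tilde B'$ and $K$ independent rows with covariance $\tilde\Sigma$. The target $(FH',Y)$ has the same description, with $(\Xi,\bar B,\Sigma)$ in place of $(\tilde\Xi,\tilde B,\tilde\Sigma)$.

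Apply (B.1) first to $\tilde F$, and then conditionally to $O_1'Y$. Their joint law is within $C(\delta\sqrt{n/\lambda}+\delta)$ of its target. By (B.7), Lemma 2.1 applies to $X$ with $C\delta$ in place of $\delta$. Adding the two errors proves the proposition. □

### B.4 Proof of Theorem 2.1

We may assume that $\rho$ and $1/\log p$ are smaller than a suitable constant. In particular, $\lambda\ge\lambda_*$. Let

$$\alpha=\rho^{1/3}+C_2/\log p,\qquad m=\lceil\alpha T\rceil,$$

with $C_2$ large. Split the observations into three batches, indicated by superscripts. The first has size $m$, and the other two have sizes at least $T/3$.

Lemma B.1 gives a $\delta$-accurate pilot from any $m$ observations, where

$$\delta^2\le\frac C\alpha\Big(\frac{s^2\log p}T+\frac p{T\lambda}\Big).$$

By the choice of $C_2$, it also gives $|S_0-S|_\infty\le(\log p)/\sqrt T$. Every missed edge is then counted in (2.1), so $T\|\Delta\|_F^2\le2N$.

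Take $b=2a+4$. Using $\lambda\ge\lambda_*$, we obtain

$$T\delta^4+\frac{T\delta^2}\lambda+s^{2a}\Big\{\delta^2\Big(1+\frac Tp\Big)+\frac Np\Big\}\le\frac{C\rho}{\alpha^2}.$$

The smallness of $\rho$ also ensures the side conditions of Lemma B.1 and Proposition 2.1. Each use of the proposition below thus costs at most $C(\sqrt\rho/\alpha+1/p)$, including the probability that the pilot fails.

*First stage.* Compute a pilot from batch 1, and transform batches 2 and 3 together. Keep only the column space of the imputed factors. Multiplication by $H'$ does not change a column space. Up to the stated cost, the result therefore has the law of

$$\big(Y^{(1)},Y^{(23)},P_{F^{(23)}}\big).$$

Kernels contract total variation, so we may assume that the second stage receives exactly this law.

*Second stage.* Compute a new pilot from $m$ rows of $Y^{(2)}$, and transform batch 1 into $(\tilde F^{(1)},Y^{*(1)})$. It remains to express the factors of all batches in a common basis.

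Choose any basis $F_\circ^{(23)}$ of the known factor space, and set

$$\hat F^{(23)}=F_\circ^{(23)}\big(F_\circ^{(3)\prime}F_\circ^{(3)}\big)^{-1}F_\circ^{(3)\prime}Y^{(3)}S_0B_0\Lambda^{-1}.$$

This does not depend on the chosen basis. It equals $F^{(23)}\hat H'$, where

$$\Lambda^{1/2}(\hat H-H)=V'S_0E^{(3)\prime}F^{(3)}\big(F^{(3)\prime}F^{(3)}\big)^{-1}.$$

Let $\kappa$ be the norm of this matrix. Batch 3 is independent of the pilot, so $\mathbb E\kappa^2\le C/T$, and $\hat H$ is invertible almost surely. The final output consists of $(Y^{*(1)},Y^{(23)})$ and the column space of $\tilde F^{(1)}$ stacked on $\hat F^{(23)}$.

Condition on $(F^{(23)},E^{(23)})$, on the event that the pilot is accurate. Proposition 2.1 allows us to replace $(\tilde F^{(1)},Y^{*(1)})$ by $(F^{(1)}H',Y^{(1)})$.

By (2.4), $\|BH^{-1}\Lambda^{-1/2}\|\le C$. For $\kappa\le c$, it follows that

$$\|\hat H\hat H'-HH'\|+\|B\hat H^{-1}-BH^{-1}\|\le C\kappa.$$

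By (B.1), we may next replace $(F^{(1)}H',Y^{(1)})$ by $(F^{(1)}\hat H',Y^{(1)})$ at cost $C\sqrt m\,\kappa$. This bound is trivial when $\kappa>c$, and its expectation is at most $C\sqrt\alpha$.

After these replacements, the output is exactly $(Y,P_F)$. Hence

$$\mathcal D\le C\big(\sqrt\rho/\alpha+\sqrt\alpha+1/p\big),$$

and the choice of $\alpha$ proves the theorem. □

### B.5 Proof of Theorem 2.2(a)

Suppose that along a subsequence there are kernels whose error tends to zero uniformly on $\Theta$. Passing to a further subsequence, we may assume one of two cases:

- Case I: $p/T$ is bounded. Put $d=p-K$.
- Case II: $p/T\to\infty$. Put $d=T$.

Let $\nu=\max(\lambda,\lambda_*)$. In both cases,

$$\nu\asymp p/\sqrt d,\qquad d=O(T),\qquad (p+T)/(T\nu)\to0. \tag{B.8}$$

Constants in this proof may depend on the implied constants in (B.8).

*Step 1: a prior.* Let $V_*$ have as columns the normalized indicators of $K$ disjoint sets of size $q=2\lfloor p/(2K)\rfloor$. Put $\Pi=I-V_*V_*'$, and take

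$$S=I,\qquad B=\sqrt\nu\,V_*+T^{-1/2}\xi e_1',\qquad \xi\sim N(0,\Pi).$$

We have $B'B\succeq\nu I$ and $(\log p)/T=o(\nu/p)$. With probability tending to one, $\max_j(BB')_{jj}\le3K\nu/p$, and then $(B,S)\in\Theta$. The joint law of $\xi$ and the kernel output is therefore within $o(1)$ of the joint law of $\xi$ and the oracle data.

Let $f$ be the first column of $F$, and put

$$R=Y\Pi=T^{-1/2}f\xi'+E\Pi.$$

With probability tending to one, $\|R\|\le3\sqrt{p+T}$. Also $\|R\|_F^2=(1+o_p(1))pT$. Given $(Y,F)$, the law of $\xi$ is $N(m(f),w(f)\Pi)$, where

$$w(f)=\frac1{1+\|f\|^2/T},\qquad m(f)=\frac{w(f)R'f}{\sqrt T}.$$

*Step 2: an oracle rule.* Define $\hat\xi=m(\nu^{-1/2}P_FYV_*e_1)$. Let $Q$ be an orthogonal projection of rank $d$, chosen as a function of $Y$, with $Q\Pi=Q$ and $RQ=R$. In Case I this is $\Pi$. In Case II it is almost surely the projection onto the row space of $R$. Put

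$$L=d^{-1/2}\big\{\|Q(\xi-\hat\xi)\|^2-d/2\big\}.$$

The argument of $m$ in $\hat\xi$ differs from $f$ by $O_p(\nu^{-1/2})$. The map $m$ is Lipschitz with constant $\|R\|/\sqrt T$. Thus (B.8) gives $\|\hat\xi-m(f)\|=o_p(1)$, and

$$L=d^{-1/2}\{w(f)\chi_d^2-d/2\}+o_p(1),$$

where the chi-square variable is independent of $f$.

If $x\ge0$ is a random variable with mean one and variance at most $2/T$, Taylor expansion gives

$$\mathbb E\frac1{1+x}=\frac12+O(T^{-1}),\qquad \mathbb E\Big(\frac1{1+x}-\frac12\Big)^2=O(T^{-1}). \tag{B.9}$$

The leading term of $L$ therefore has mean $o(1)$ and a bounded second moment.

Let $R^*,Q^*,\xi^*$ and $L^*$ be the values of $R,Q,\hat\xi$ and $L$ when the rule is applied to the kernel output. Let $\psi_k$ denote truncation to $[-k,k]$. By closeness in total variation, $L^*=O_p(1)$ and

$$\limsup\mathbb E\psi_k(L^*)\le C/k. \tag{B.10}$$

*Step 3: the output row space overlaps the original one.* We claim that, with probability tending to one,

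$$\operatorname{tr}(Q^*R'R)\ge cpT. \tag{B.11}$$

In Case I this is immediate. In Case II, define for $i\ne j$

$$z_{ij}=(R'R)_{ij}/\sqrt T,\qquad z_{ij}^*=(R^{*\prime}R^*)_{ij}/\sqrt T.$$

From the expression for $R$, uniformly in the pair,

$$z_{ij}=E_i'E_j/\sqrt T+o_p(1),\qquad \mathbb Ez_{ij}^4\le C.$$

Take any sequence of pairs $(i,j)$, and a subsequence along which $(z_{ij},z_{ij}^*)$ converges in law to some $(z,z^*)$. Both limits are standard normal.

Keep the prior on $B$, and consider the alternative

$$S=I-T^{-1/2}(e_ie_j'+e_je_i').$$

It satisfies (2.1) because $N\ge1$. The log likelihood ratio for $(\xi,F,E)$ and the kernel output is $z_{ij}-1/2+o_p(1)$. By Le Cam's third lemma, the limit law under this alternative is obtained by tilting with $e^{z-1/2}$.

The kernel is accurate under the alternative too, so $z$ and $z^*$ have the same tilted law. In particular, $\mathbb E(z^*e^z)=\mathbb E(ze^z)$. Hence

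$$\mathbb E\{e^{z^*}-e^z-e^z(z^*-z)\}=0,$$

and strict convexity forces $z^*=z$. This proves

$$\max_{i\ne j}\mathbb E\{1\wedge(z_{ij}^*-z_{ij})^2\}\to0.$$

We have $\sum_{i\ne j}z_{ij}^4=O_p(p^2)$, and the same holds for $z_{ij}^*$ by closeness in total variation. The Cauchy–Schwarz inequality then gives

$$\sum_{i\ne j}(z_{ij}^*-z_{ij})^2=o_p(p^2).$$

Since $R$ has rank at most $T$,

$$\sum_{i\ne j}z_{ij}^2\ge\frac{\|R\|_F^4}{T^2}-\frac1T\sum_i\|R_i\|^4=(1+o_p(1))p^2.$$

The diagonal entries of both Gram matrices are nonnegative. Therefore

$$\operatorname{tr}(R^{*\prime}R^*R'R)\ge T\sum_{i\ne j}z_{ij}^*z_{ij}\ge(1+o_p(1))p^2T.$$

Finally, $R^{*\prime}R^*\preceq\|R^*\|^2Q^*\preceq CpQ^*$ with probability tending to one. This proves (B.11).

*Step 4: the latent posterior has excess variance.* Given $Y$, and independently of the kernel output, draw $\xi_0$ from the posterior of $\xi$. Next draw $f$ from its conditional law given $(Y,\xi_0)$, and then draw $\xi$ from its conditional law given $(Y,f)$. This leaves the joint law of $(Y,f,\xi)$ and the output unchanged.

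Let $\mathcal F$ be generated by $Y$, $\xi_0$ and the output. Given $\mathcal F$, we have $f\sim N(\bar f,\sigma^2I_T)$ for some $\bar f$, where

$$\sigma^2=(1+\nu+\|\xi_0\|^2/T)^{-1}=(1+o_p(1))/\nu.$$

Also $\xi=m(f)+w(f)^{1/2}\zeta$, with an independent $\zeta\sim N(0,\Pi)$. Define

$$\bar w=\big\{1+\mathbb E(\|f\|^2/T\mid\mathcal F)\big\}^{-1},\qquad \tilde\xi=\bar wR'f/\sqrt T+\bar w^{1/2}\zeta.$$

Then $w(f)-\bar w=O_p\{(\nu T)^{-1/2}\}$, so (B.8) gives $\|\xi-\tilde\xi\|=o_p(1)$. Since $L^*=O_p(1)$, replacing $\xi$ by $\tilde\xi$ changes $L^*$ by $o_p(1)$.

Given $\mathcal F$, the vector $\tilde\xi$ is Gaussian with covariance

$$\bar w\,\Pi+\bar w^2\sigma^2R'R/T. \tag{B.12}$$

By Anderson's lemma, $\|Q^*(\tilde\xi-\xi^*)\|$ is stochastically smallest when $\xi^*$ is the conditional mean of $\tilde\xi$. Thus $\mathbb E\psi_k(L^*)\ge\mathbb E\psi_k(L_1)-o(1)$, where

$$L_1=d^{-1/2}\big[\|Q^*\{\tilde\xi-\mathbb E(\tilde\xi\mid\mathcal F)\}\|^2-d/2\big].$$

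Its conditional mean is

$$\mathbb E(L_1\mid\mathcal F)=\sqrt d\,\Big(\bar w-\frac12\Big)+\frac{\bar w^2\sigma^2\operatorname{tr}(Q^*R'R)}{T\sqrt d}.$$

By (B.9), the first term has mean $o(1)$ and a bounded second moment. By (B.8) and (B.11), there is an event in $\mathcal F$, of probability tending to one, on which the second term lies in a fixed interval $[c_1,C]$ with $c_1>0$ and the matrix (B.12) has norm at most 2. On this event, $\operatorname{var}(L_1\mid\mathcal F)\le8$. Consequently,

$$\liminf\mathbb E\psi_k(L^*)\ge c_1-C/k.$$

For large $k$, this contradicts (B.10). □

### B.6 Proof of Theorem 2.2(b)

Let $V_*$ and $q$ be as in Section B.5, and let $v$ be the first column of $V_*$. Fix $B=\sqrt p\,V_*$. Let $A$ be the adjacency matrix of a uniformly random perfect matching on the support of $v$. We compare

$$\Sigma=I\qquad\text{with}\qquad \Sigma=I+\tau A,\qquad \tau=t/\sqrt T,$$

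where $0<t\le1/4$ is fixed. Under the alternative, the left side of the second inequality in (2.1) is at most $t^2p$. Since $p=O(N)$, all these parameters eventually belong to $\Theta$ if $t$ is small enough.

For every matching, $Av=v$. The oracle statistic $\|(I-P_F)Yv\|^2$ has law $\chi^2_{T-K}$ under the null and $(1+\tau)\chi^2_{T-K}$ under the alternative. By the central limit theorem, the distance between the two oracle laws has lower limit at least

$$2\Phi(t/\sqrt8)-1\ge t/4,$$

where $\Phi$ is the standard normal distribution function.

Now consider $Y$ alone. The columns outside the support of $v$ are independent of the rest and have the same law under both hypotheses. The vector $Yv$ is independent of $Y(I-vv')$. Its entries have variance $p+1$ or $p+1+\tau$, whatever the matching. By (B.1), it contributes $O(1/p)$ to the distance.

For the remaining $q-1$ directions, we compute the chi-square divergence of the mixture from the null. Let $\tilde A$ be an independent copy of $A$. Gaussian integration gives

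$$1+\chi^2=(1-\tau^2)^{T/2}\,\mathbb E\det(I-\tau^2A\tilde A)^{-T/2}.$$

The first factor removes the direction $v$.

The union of the two matchings consists of alternating cycles, with a shared edge counted as a cycle on two vertices. A cycle on $2k$ vertices contributes $(1-\tau^{2k})^2$ to the determinant. Let $J_1$ be the number of shared edges and $J$ the number of cycles. Then

$$1+\chi^2\le(1-\tau^2)^{T/2}\,\mathbb E\big\{(1-\tau^2)^{-TJ_1}(1-\tau^4)^{-TJ}\big\}.$$

For $r\le q/2$, the $r$th factorial moment of $J_1$ is

$$\prod_{i=0}^{r-1}\frac{q/2-i}{q-1-2i}.$$

It is at most one and tends to $2^{-r}$. Hence $\mathbb Ex^{J_1}\to e^{(x-1)/2}$, locally uniformly in $x$.

Exposing the edges of $\tilde A$ along the cycles shows that $J$ is a sum of independent Bernoulli variables with means $1/(2i-1)$, $1\le i\le q/2$. For every fixed $r>0$, it follows that

$$\mathbb E(1-\tau^4)^{-rTJ}\le\exp\{O(T^{-1}\log p)\}\to1.$$

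Apply Hölder's inequality with exponents $r/(r-1)$ and $r$, take the upper limit, and then let $r\to\infty$. This gives

$$\limsup\chi^2\le\exp\{(e^{t^2}-1-t^2)/2\}-1\le t^4.$$

The distance between the two latent laws is therefore at most $t^2/2+o(1)$. A kernel cannot increase this distance, so the triangle inequality yields

$$2\liminf\mathcal D\ge t/4-t^2/2>0.$$

This completes the proof. □
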